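# The Number of Rows Needed for the Sufficiency of Cut-Generating Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-generating functions (CGFs) are normally applied to a few linear combinations of the rows of a problem, whereas the known general sufficiency theorems use all of the rows. We determine how many rows are needed. For a nonempty closed set $B\subseteq\mathbb R^p$, let $e(B)$ be the supremum of the number of vertices of a polytope that meets $B$ exactly in its vertices. We prove that finite-valued functions of $k$ aggregated rows convexify the constraint $z\in B$ over every polytope if and only if $k\ge e(B)-1$. For $p$ integer variables the threshold is $2^p-1$.

We then allow repeated rounds of cuts. With $p\ge2$ general integer variables and one continuous variable, cuts from fewer than $2^{p-1}$ rows can fail to reach the convex hull in any finite number of rounds. For mixed 0–1 polytopes, the worst-case number of rounds is exactly $\lceil p/\lfloor\log_2(k+1)\rfloor\rceil$. Finally, for every polynomial bound on $k$, we construct mixed 0–1 programs of polynomial size on which branch-and-cut with $k$-row cuts and variable branching needs $2^{\Omega(p)}$ steps to prove exact optimality. On these programs, closing half of the integrality gap takes $\Omega(p/\log p)$ rounds. The lower bounds cover all linear inequalities valid for $k$-row relaxations of the given formulation, however they are computed.

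## 1 Introduction

This paper concerns disjunctive sets

$$
S:=\{(z,x)\in P: z\in B\},\qquad P:=\{(z,x)\in\mathbb R^p\times\mathbb R^n_+ : Ax=T(z)\}, \tag{1}
$$

where $B\subseteq\mathbb R^p$ is nonempty and closed, $A$ is an $m\times n$ matrix, and $T:\mathbb R^p\to\mathbb R^m$ is affine. The set $B$ records the nonconvexity and stays fixed, while $A$, $T$, $m$ and $n$ vary. The choices $B=\mathbb Z^p$ and $B=\{0,1\}^p$ give mixed integer linear programs, with the slack variables included in $x$. When $P$ is a nonempty polytope, $T$ is injective. Then $S$ can be identified with the set $S(A,\mathbb R^n_+,T(B))=\{x\ge0:Ax\in T(B)\}$ studied by Kılınç-Karzan and Yang [28].

A cut-generating function (CGF) computes each coefficient of a valid inequality from the corresponding column of $A$. Such functions go back to Gomory and Johnson [23]; see [7] for a survey. Whether they produce all necessary inequalities is known as the sufficiency question. Zambelli [32] answered it for translated lattices. Conforti et al. [12] posed it for general closed sets and found a counterexample. Cornuéjols, Wolsey and Yıldız [15] proved sufficiency when the right-hand sides lie in the cone spanned by the columns, and Kılınç-Karzan and Steffy [27] rederived this with support functions. Kılınç-Karzan and Yang [28] gave nearly matching sufficient conditions and necessary conditions. They also broadened the question to all inequalities of the convex hull, including those that do not separate the origin.

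The functions in these theorems are defined on $\mathbb R^m$, so they are as large as the problem. The appeal of CGFs, however, is that they can be applied to a small number $k$ of aggregated rows. Some small cases are understood. One row suffices for one integer variable, because split cuts are mixed integer rounding cuts [30]. Three rows suffice for two integer variables by the work of Dash, Dey and Günlük [17, 18]. Dash, Günlük and Molinaro [20] showed that cross cuts cannot always be obtained from two rows. For packing and covering problems, Bodur et al. [9] bounded the strength of aggregation closures.

Much more is known when one restricts the disjunction instead of the number of rows. Split cuts can fail to terminate [13], as can $t$-branch split cuts [19], whereas disjunctions from integral lattice-free polyhedra give finite convergence [21]. On mixed 0–1 sets, split cuts can need $p$ rounds [14], and proofs by split cuts can have exponential length [16]. These lower bounds do not apply to $k$-row cuts. A $k$-row relaxation retains the whole constraint $z\in B$, and no restriction is placed on the disjunctions used to derive its inequalities.

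We therefore ask two questions.

(i) Given $B$, for which $k$ do finite-valued functions of $k$ aggregated rows describe $\operatorname{conv}(S)$ for every polytope $P$?

(ii) When $k$ is smaller, can repeated cutting, or cutting combined with branching, compensate?

Theorem 4.4 answers the first question for every closed set: the condition is $k\ge e(B)-1$. Above this threshold, the single function $\max\{0,r_1,\dots,r_k\}$ is enough. Below it, for every integer $N$ with $2\le N\le e(B)$, there is an instance on which all $k$-row cuts together close at most a fraction $(k+1)/N$ of the integrality gap.

Our answers to the second question are largely negative. For $B=\mathbb Z^p$ with $p\ge2$, finite termination on all polytopes requires $k\ge2^{p-1}$ (Theorem 4.5). For mixed 0–1 polytopes, a round of $k$-row cuts is worth, in the worst case, exactly as much as convexifying $\lfloor\log_2(k+1)\rfloor$ variables (Theorem 5.1). Theorem 5.3 gives instances of size polynomial in $k$ and $p$ on which exact branch-and-cut proofs with variable branching have size $2^{\Omega(p)}$.

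All of the lower bounds come from one observation. The dual multipliers that certify a $k$-row cut at different points of $B$ are nonnegative and span a space of dimension at most $k+1$. As a result, they are all dominated by the sum of at most $k+1$ of them (Lemma 4.1).

Section 2 fixes notation and defines the classes of inequalities. Section 3 proves the sufficient condition. Section 4 proves its necessity and treats finite termination, and Section 5 treats mixed 0–1 programs.

## 2 Notation and Preliminaries

We write $A_i$ for the $i$-th column of $A$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $s_+:=\max\{s,0\}$. The support function of a set $D$ is $\sigma_D(r):=\sup_{\lambda\in D}\lambda^\top r$. Throughout, $k\ge1$ is an integer and $P\neq\emptyset$.

Let $E:=\{(z,x):Ax=T(z)\}$. We identify affine inequalities $\ell\ge0$ whose left-hand sides agree on $E$. To *add* an inequality to (1) means to append a row and a nonnegative slack variable. That slack is an affine function on $E$, so the new polyhedron is still regarded as a subset of $E$.

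### 2.1 Classes of Valid Linear Inequalities

**Definition 2.1.** For $\Lambda\in\mathbb R^{k\times m}$, the set
$$R_\Lambda:=\{(z,x)\in B\times\mathbb R^n_+:\Lambda Ax=\Lambda T(z)\}$$
is a *$k$-row relaxation* of $S$. A *$k$-row cut* is an inequality $c^\top x+\alpha(z)\ge0$, with $\alpha$ affine, that is valid for some $R_\Lambda$.

The multipliers $\Lambda$ are arbitrary real numbers. In particular, any $k$ rows of any simplex tableau define a $k$-row relaxation.

**Definition 2.2.** Put $P^0:=P$. Consider all systems obtained from (1) by adding finitely many inequalities valid for $P^r$. Let $P^{r+1}$ be the set of points of $P^r$ that satisfy all $k$-row cuts of all these systems. The *$k$-row rank* of $P$ is the least $r$ with $P^r=\overline{\operatorname{conv}}(S)$, or $\infty$ if there is none.

Each $P^r$ is closed and convex and contains $S$.

### 2.2 Cut-Generating Functions and Empty Polytopes

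Let $\sigma:\mathbb R^k\to\mathbb R$ be sublinear, and let $\alpha$ be an affine function with $\sigma(\Lambda T(z))+\alpha(z)\ge0$ for all $z\in B$. Since $\sum_i\sigma(\Lambda A_i)x_i\ge\sigma(\Lambda Ax)$ for $x\ge0$, the inequality

$$
\sum_{i=1}^n\sigma(\Lambda A_i)\,x_i+\alpha(z)\ge0 \tag{2}
$$

is a $k$-row cut. We say that it is *generated by a $k$-row function*. When $T$ is injective, we can write $\alpha(z)=\lambda_0^\top T(z)-\mu_0$. Then (2) takes the form $\sum_i\sigma_D(A_i)x_i\ge\mu_0$ used in [28], with $D$ bounded and of dimension at most $k$.

**Definition 2.3.** A polytope $Q$ is *empty in $B$* if $Q\cap B$ is the vertex set of $Q$. We let $e(B)$ be the supremum of the numbers of vertices of such polytopes.

**Example 2.1.** If $B$ is a union of $N$ convex sets, then $e(B)\le N$, since no two vertices can lie in the same set. We have $e(\mathbb Z^p)=e(\{0,1\}^p)=2^p$: the unit cube is empty, and two integer points that are congruent modulo 2 have an integer midpoint. If $B$ is the complement of an open Euclidean ball and $p\ge2$, then $e(B)=\infty$. ◇

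For discrete sets, $e(B)$ is the Helly number of $B$ [25, 2]. For other sets it can be smaller; for instance, $e(\mathbb R^p)=1$.

## 3 Sufficient Conditions for the Sufficiency of k-Row Functions

We first show that $e(B)$ halfspaces separate $B$ from any compact convex set that misses it. For $B=\mathbb Z^p$ this follows from Doignon's theorem [22]. Analogues of the next two lemmas with the Helly number in place of $e(B)$ appear in [2, 6]. To obtain an exact threshold for all closed sets, we need $e(B)$ itself.

**Lemma 3.1.** *Suppose $e(B)<\infty$, and let $V$ be a nonempty compact convex set disjoint from $B$. Then there are affine functions $g_1,\dots,g_N$ with $N\le e(B)$ such that each $g_j$ is negative on $V$ and $\max_jg_j\ge0$ on $B$.*

*Proof.* Let $\mathcal Q$ be the class of strongly convex $C^2$ functions $q:\mathbb R^p\to\mathbb R$ with $q<0$ on $V$ and $q\ge0$ on $B$. This class is nonempty. Indeed, let $d:=\operatorname{dist}(V,B)>0$. Mollifying $\operatorname{dist}(\cdot,V)$ gives a smooth convex function $\phi$ that differs from it by at most $d/4$. Then $\phi-d/2+\varepsilon\|\cdot\|^2\in\mathcal Q$ for small $\varepsilon>0$.

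For $q\in\mathcal Q$, put $Z(q):=\{b\in B:q(b)=0\}$. By strict convexity, $q$ is negative at every proper convex combination of distinct points of $Z(q)$. Thus every nonempty finite subset of $Z(q)$ is the vertex set of an empty polytope, and $|Z(q)|\le e(B)$.

Choose $q$ so that $Z(q)=\{b_1,\dots,b_N\}$ is as large as possible, and set $g_j(z):=\nabla q(b_j)^\top(z-b_j)$. Then $g_j<q$ except at $b_j$. Hence $g_j$ is negative on $V$ and at each $b_i$ with $i\ne j$.

Suppose that some $b\in B$ has $g_j(b)<0$ for all $j$. Choose $\varepsilon,\delta>0$ such that, for every $j$,
$$g_j(z)+\varepsilon\|z-b_j\|\le-\delta\quad\text{on }V\cup\{b\}\cup\{b_i:i\ne j\}.$$
For $\tau>0$, define
$$\psi_j(z):=g_j(z)+\varepsilon\Big(\sqrt{\|z-b_j\|^2+\tau^2}-\tau\Big),\qquad \psi:=\sum_{j=1}^N(1+\psi_j/\delta)_+^3-1 .$$
The function $\psi$ is convex and $C^2$, and $\psi\ge-1$. Because $\psi_j(z)\le g_j(z)+\varepsilon\|z-b_j\|$, we have $\psi=-1$ on $V\cup\{b\}$ and $\psi(b_j)=0$ for every $j$.

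The functions $\psi_j$ and $q$ agree to first order at $b_j$, and $\nabla^2\psi_j(b_j)=(\varepsilon/\tau)I$. So for small $\tau$ we have $\psi_j\ge q$ near $b_j$. Since $(1+s)_+^3\ge1+3s$, it follows that $\psi\ge3q/\delta$ on an open set $U\supseteq Z(q)$. In particular, $\psi\ge0$ on $B\cap U$, and $b\notin U$.

On the closed set $B\setminus U$, the function $-\psi/q$ is continuous and at most $1/q$, and it is positive at $b$. As $q$ is coercive, this function attains a positive maximum $1/t$ at some $b^*\in B\setminus U$. Then $q+t\psi$ belongs to $\mathcal Q$ and vanishes on $Z(q)\cup\{b^*\}$. This contradicts the choice of $q$. □

**Lemma 3.2.** *Suppose $e(B)<\infty$, and let $v:\mathbb R^p\to\mathbb R$ be convex with $v\ge0$ on $B$. Then $v$ has affine minorants $g_1,\dots,g_N$ with $N\le e(B)$ such that $\max_jg_j\ge0$ on $B$.*

*Proof.* For a positive integer $i$, let $K_i$ be the closed ball of radius $i$ about the origin, and put $V_i:=\{z\in K_i:v(z)\le-1/i\}$. We claim that there are affine functions $g^i_1,\dots,g^i_{e(B)}$ with
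$$g^i_j\le v+1/i\ \text{ on }K_i,\qquad \max_jg^i_j\ge0\ \text{ on }B .$$
If $V_i=\emptyset$, take them all to be zero. Otherwise, take the functions from Lemma 3.1 for $V_i$, with repetitions if necessary. For each such function $g$, the minimax theorem gives
$$\sup_{t\ge0}\ \min_{K_i}\,(v+1/i-tg)=\min\{v(z)+1/i:z\in K_i,\ g(z)\ge0\}>0,$$
where an empty minimum is $+\infty$. Replacing each $g$ by a suitable nonnegative multiple proves the claim.

Pass to a subsequence such that, for each $j$, the coefficient vectors of $g_j^i$ either converge, or tend to infinity in norm and converge after normalization. In the first case, the limit is a minorant of $v$. In the second case, the normalized limit is a nonzero affine function that is nonpositive everywhere. It is therefore a negative constant, and $g^i_j\to-\infty$ pointwise. Hence the limits of the first kind have a nonnegative maximum at every point of $B$. □

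We can now reduce any finite-valued function to $e(B)-1$ rows. This step does not require $P$ to be bounded.

**Proposition 3.3.** *Suppose $k\ge e(B)-1$. Let $f:\mathbb R^m\to\mathbb R$ be sublinear and $\alpha$ affine, with $f(T(z))+\alpha(z)\ge0$ on $B$, and let $c_i\ge f(A_i)$ for all $i$. Then $c^\top x+\alpha(z)\ge0$ is a $k$-row cut. It is implied by $x\ge0$ and an inequality (2) with $\sigma(r)=\max\{0,r_1,\dots,r_k\}$.*

*Proof.* Write $f=\sigma_D$ with $D$ compact and convex. Apply Lemma 3.2 to $v:=f\circ T+\alpha$, and list the resulting minorants as $g_0,\dots,g_k$, allowing repetitions. For each $j$,
$$\inf_z\max_{\lambda\in D}\big(\lambda^\top T(z)+\alpha(z)-g_j(z)\big)\ge0 .$$
Since $D$ is compact, the minimax theorem gives $\lambda_j\in D$ with $\lambda_j^\top T(z)+\alpha(z)\ge g_j(z)$ for all $z$.

Let $\Lambda$ have rows $(\lambda_j-\lambda_0)^\top$ for $j=1,\dots,k$, and put $\hat\alpha:=\lambda_0^\top T+\alpha$. For $z\in B$,
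$$\sigma(\Lambda T(z))+\hat\alpha(z)=\max_j\lambda_j^\top T(z)+\alpha(z)\ge0 .$$
On $E$, we have $c^\top x+\alpha(z)=(c-A^\top\lambda_0)^\top x+\hat\alpha(z)$. Moreover, $c_i\ge\max_j\lambda_j^\top A_i$, so $c_i-\lambda_0^\top A_i\ge\sigma(\Lambda A_i)$. Both assertions follow. □

It remains to supply the function $f$. We use the truncated sets $D_{c,\rho}:=\{\lambda:A^\top\lambda\le c,\ \|\lambda\|_\infty\le\rho\}$ of [27, 28], together with a standard exact penalty argument. Call $B$ *locally polyhedral* if it is a union of polyhedra of which only finitely many meet any bounded set.

**Lemma 3.4.** *Let $P$ be bounded and let $\ell(z,x)=c^\top x+\alpha(z)$ be affine. Assume either*

*(a) $\ell>0$ on $S$, or*

*(b) $\ell\ge0$ on $S$ and $B$ is locally polyhedral.*

*Then for large $\rho$, the function $f:=\sigma_{D_{c,\rho}}$ is finite-valued, $f(A_i)\le c_i$ for all $i$, and $f(T(z))+\alpha(z)\ge0$ on $B$.*

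*Proof.* For $u=(z,x)$, put $\operatorname{res}(u):=\|Ax-T(z)\|_1$. Hoffman's bound [24] states that if a polyhedron $C$ meets $E$, then $\operatorname{dist}(u,C\cap E)\le\kappa\operatorname{res}(u)$ for some constant $\kappa$ and all $u\in C$. We show that for large $\rho$,

$$
\ell(u)+\rho\operatorname{res}(u)\ge0\qquad\text{for all }u\in B\times\mathbb R^n_+. \tag{3}
$$

First consider the points within distance $\varepsilon$ of $P$, for small $\varepsilon>0$. In case (a), compactness shows that $\ell$ is positive at these points. In case (b), they lie in finitely many polyhedra $B_j\times\mathbb R^n_+$ with $B_j\subseteq B$, each of which meets $P$. Hoffman's bound for these polyhedra gives (3), because $\ell$ is Lipschitz and nonnegative on $S$.

At the remaining points, $\operatorname{dist}(u,P)\ge\varepsilon$. Since $\ell$ is Lipschitz and bounded on $P$, we have $\ell(u)\ge-M\operatorname{dist}(u,P)$ there, for some constant $M$. Hoffman's bound for $\mathbb R^p\times\mathbb R^n_+$ again gives (3).

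By (3) and linear programming duality, $D_{c,\rho}$ is nonempty, and for $z\in B$,
$$f(T(z))=\min_{x\ge0}\{c^\top x+\rho\|T(z)-Ax\|_1\}\ge-\alpha(z).$$
The other assertions follow from the definition of $D_{c,\rho}$. □

**Corollary 3.5.** *Let $P$ be bounded and $k\ge e(B)-1$. Then $\operatorname{conv}(S)$ is the set of points of $P$ that satisfy all inequalities (2) with $\sigma(r)=\max\{0,r_1,\dots,r_k\}$. If $B$ is locally polyhedral, then every valid linear inequality for $S$ is a $k$-row cut.*

*Proof.* The set $\operatorname{conv}(S)$ is compact. So for any point of $P$ outside it, some affine $\ell$ is negative at that point and positive on $S$. Apply Lemma 3.4(a) and Proposition 3.3. For the second assertion, use Lemma 3.4(b). □

**Remark 3.6.** Enlarging $B$ only weakens the relaxations $R_\Lambda$. Therefore, over a polytope, every cut from a disjunction on $z$ with at most $k+1$ polyhedral terms is a $k$-row cut. The lower bounds below apply to all such cuts.

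## 4 Necessary Conditions for the Sufficiency of k-Row Cuts

All of our examples have the same shape. Let $Q\subset\mathbb R^p$ be a polytope whose vertices lie in $B$. Let $h=(h_j)$ be a finite family of affine functions that are nonnegative on $Q$, such that each point of $B\cap Q$ is a zero of some $h_j$. Define

$$
P(Q,h):=\{(z,y):z\in Q,\ -1\le y\le h_j(z)\text{ for all }j\}. \tag{4}
$$

Then $\operatorname{conv}(S)=Q\times[-1,0]$, so the only missing inequality is $y\le0$.

To put (4) in the form (1), introduce a slack for each inequality and eliminate $y$ using the slack $y+1$. The space $E$ is then parametrized by $(z,y)\in\mathbb R^{p+1}$. We scale each valid inequality to the form $a(z)-\beta y\ge0$ with $\beta\in\{-1,0,1\}$, and call it a *ceiling* if $\beta=1$. In every case, $a\ge0$ on $Q$.

**Definition 4.1.** Let $\nu$ be a finitely supported probability distribution on $B\cap Q$. A *$k$-decomposition* of $\nu$ is a finite convex combination $\nu=\sum_i\omega_i\nu_i$ of probability distributions, with all $\omega_i>0$, such that
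$$\sum_i\omega_iM_i\le k+1,\qquad\text{where } M_i:=\max_{b\in\operatorname{supp}\nu}\frac{\nu_i(b)}{\nu(b)} .$$
We write $z^i$ for the mean of $\nu_i$.

For example, conditioning on a partition into $k+1$ parts gives a $k$-decomposition. The next lemma shows that every $k$-row cut gives one as well. Its last step uses a basis of maximal volume, the device behind Auerbach bases and barycentric spanners [4]. A similar dimension bound on distinguishability appears in [29].

**Lemma 4.1.** *Enlarge (4) by finitely many inequalities valid for $S$, and let $y\le a(z)$ be a $k$-row cut of the enlarged system. Let $\nu$ be a finitely supported distribution on $B\cap Q$ with mean $\bar z$. Then there are a $k$-decomposition of $\nu$ and ceilings $y\le a_i(z)$ of the enlarged system such that*
$$a(\bar z)\ge\sum_i\omega_i\,a_i(z^i).$$

*Proof.* On $E$, the slacks are $x_i=a_i(z)-\beta_iy$. Let $I$ index the ceilings. By assumption, $a(z)-y$ agrees on $E$ with a function $c^\top x+\alpha(z)$ that is nonnegative on some $R_\Lambda$.

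Fix $b\in\operatorname{supp}\nu$. The linear program $\min\{c^\top x:x\ge0,\ \Lambda Ax=\Lambda T(b)\}$ is feasible, since $(b,0)\in S$, and its value is at least $-\alpha(b)$. By duality, there is $\theta_b\in\mathbb R^k$ with
$$\eta_b:=c-A^\top\Lambda^\top\theta_b\ge0,\qquad\theta_b^\top\Lambda T(b)+\alpha(b)\ge0 .$$
For all $(z,y)$, we have the identity
$$a(z)-y=\sum_i\eta_b(i)\big(a_i(z)-\beta_iy\big)+\theta_b^\top\Lambda T(z)+\alpha(z).$$
Comparing the coefficients of $y$ gives $\sum_{i\in I}\eta_b(i)\ge1$. Let $\pi_b$ be the restriction of $\eta_b$ to $I$, scaled to have sum 1. Evaluating the identity at $(b,0)$ gives

$$
a(b)\ge\sum_{i\in I}\pi_b(i)\,a_i(b). \tag{5}
$$

The vectors $\eta_b$ lie in the span of $c$ and the $k$ rows of $\Lambda A$. Hence the vectors $\pi_b$ span a space of dimension $d\le k+1$. Among them, choose a basis $\pi^1,\dots,\pi^d$ whose parallelepiped has maximal volume. By Cramer's rule, each $\pi_b$ is a combination of this basis with coefficients in $[-1,1]$. As the basis vectors are nonnegative, $\pi_b\le\pi^1+\dots+\pi^d$. Therefore

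$$
\sum_{i\in I}\max_b\pi_b(i)\le k+1. \tag{6}
$$

Put $\omega_i:=\sum_b\nu(b)\pi_b(i)$, discard the indices with $\omega_i=0$, and put $\nu_i(b):=\nu(b)\pi_b(i)/\omega_i$. Then $\omega_iM_i=\max_b\pi_b(i)$, so (6) shows that this is a $k$-decomposition. Averaging (5) with respect to $\nu$ completes the proof. □

For $z\in Q$, let
$$H_r(z):=\max\{y:(z,y)\in P^r\}$$
be the height that remains after $r$ rounds. This function is concave and nonnegative.

**Corollary 4.2.** *If $\nu$ has mean $\bar z$, then $H_{r+1}(\bar z)\ge\inf\sum_i\omega_iH_r(z^i)$, where the infimum is over all $k$-decompositions of $\nu$.*

*Proof.* Let $\bar y\ge0$ be the infimum. The decomposition with a single term shows that $(\bar z,\bar y)\in P^r$. A cut with $\beta\le0$ holds at $(\bar z,\bar y)$ because it holds at $(\bar z,0)$. A cut with $\beta=1$ holds there by Lemma 4.1, since every ceiling valid for $P^r$ satisfies $a_i\ge H_r$ on $Q$. □

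**Lemma 4.3.** *Let $b_1,\dots,b_N\in B\cap Q$ be distinct, with barycenter $\bar z$. If $H_r\big((b_j+b_l)/2\big)\ge\gamma\ge0$ for all $j\ne l$, then*
$$H_{r+1}(\bar z)\ge\gamma\Big(1-\frac{k+1}{N}\Big).$$

*Proof.* Take any $k$-decomposition of the uniform distribution on these points. Draw $b$ and $b'$ independently from $\nu_i$. The mean of $(b+b')/2$ is $z^i$, and $\Pr[b=b']\le M_i/N$. By concavity and nonnegativity, $H_r(z^i)\ge\gamma(1-M_i/N)$. Now average with the weights $\omega_i$ and apply Corollary 4.2. □

We can now answer question (i).

**Theorem 4.4.** *For a nonempty closed set $B\subseteq\mathbb R^p$ and $k\ge1$, the following are equivalent.*

*(a) $k\ge e(B)-1$.*

*(b) For every bounded $P$, the inequalities generated by $k$-row functions, together with those of $P$, describe $\operatorname{conv}(S)$.*

*(c) Every bounded $P$ has $k$-row rank at most 1.*

*Moreover, for every integer $N$ with $2\le N\le e(B)$, there is a polytope (4) such that the maximum of $y$ is $1$ over $P$, is $0$ over $S$, and is at least $1-(k+1)/N$ over $P^1$.*

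*Proof.* Corollary 3.5 shows that (a) implies (b), and (b) clearly implies (c).

Let $2\le N\le e(B)$. Any nonempty subset of the vertices of an empty polytope spans an empty polytope, so there is an empty polytope $Q$ with exactly $N$ vertices $b_1,\dots,b_N$. Choose an affine function $h_j$ that vanishes at $b_j$ and is at least 2 at the other vertices, and let $h_0\equiv1$. Then $H_0=1$ at the midpoint of any two distinct vertices, and Lemma 4.3 gives the final assertion. If (a) fails, taking $N=k+2$ shows that (c) fails. □

For $B=\mathbb Z^p$, the threshold is thus $2^p-1$. For the complement of a disk in the plane, no fixed number of rows closes a fixed positive fraction of the gap in one round on all instances.

Next we show that, for lattices, unlimited repetition saves at most a factor of two in the number of rows. The case $p=2$ of the construction uses the triangle of Cook, Kannan and Schrijver [13]. Lattice-free sets with $2^{p-1}+1$ facets also govern the approximation of corner polyhedra [3].

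**Theorem 4.5.** *Let $B=\mathbb Z^p$ with $p\ge2$. There is a polytope (4) with integer data whose $k$-row rank is infinite for every $k<2^{p-1}$. In particular, for these $k$, no finite sequence of $k$-row cuts proves $y\le0$.*

*Proof.* Write $z=(u,\tau)\in\mathbb R^{p-1}\times\mathbb R$, and let
$$Q:=\{(u,\tau):\|2u-\tau\mathbf 1\|_1\le(p-1)\tau,\ \tau\le2\}.$$
This is the pyramid with apex $0$ over the cross-polytope $\{(u,2):\|u-\mathbf 1\|_1\le p-1\}$, so its vertices are integral. Let $h$ consist of the functions that define its facets:
$$h_0:=2-\tau,\qquad h_s:=(p-1)\tau-s^\top(2u-\tau\mathbf 1)\quad\text{for }s\in\{-1,1\}^{p-1}.$$

The integer points of $Q$ are the apex, points of the base, and the points $(u,1)$ with $u\in\{0,1\}^{p-1}$. Each is a zero of a member of $h$. The point $(u,1)$ is a zero of $h_{2u-\mathbf 1}$ only, and $(\mathbf 1,2)$ is a zero of $h_0$ only. We therefore have $N=2^{p-1}+1>k+1$ integer points whose pairwise midpoints lie in $\operatorname{int}Q$.

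The function $H_0$ is positive on $\operatorname{int}Q$. If $H_r$ is positive there, then Lemma 4.3 shows that $H_{r+1}$ is positive at the barycenter of these $N$ points. Being concave and nonnegative, $H_{r+1}$ is then positive on all of $\operatorname{int}Q$. By induction, $y\le0$ is valid for no $P^r$. Finally, the first $r$ cuts of any sequence of $k$-row cuts are valid for $P^r$. □

**Remark 4.6.** In Lemma 4.1, $k$ enters only as a bound on the rank of the columns of $\Lambda A$ indexed by ceilings. Hence all of our lower bounds remain true if the relaxations also keep, without counting them, all rows that define slacks of inequalities in $z$ alone. Such relaxations retain any integrality of those slacks.

## 5 Necessary Numbers of Rounds and Cuts for Mixed 0–1 Programs

In this section $B=\{0,1\}^p$, and $P$ is a polytope on which $0\le z\le\mathbf 1$. Finite termination is now guaranteed, and the question is its cost. The first result extends the lower bound of Cornuéjols and Li [14] from split cuts to all $k$-row cuts.

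**Theorem 5.1.** *Let $t:=\lfloor\log_2(k+1)\rfloor$. The largest $k$-row rank of a mixed 0–1 polytope with $p$ binary variables is exactly $\lceil p/t\rceil$.*

*Proof.* For the upper bound, let $P_r$ be the convex hull of the points of $P$ whose first $\min\{rt,p\}$ coordinates of $z$ are binary. By sequential convexification [5], $P_{r+1}$ is obtained from $P_r$ by convexifying a disjunction with at most $2^t\le k+1$ terms. By Remark 3.6 and induction, $P^r\subseteq P_r$ for every $r$.

For the lower bound, take (4) with $Q=[0,1]^p$ and $h_b(z):=\sum_{j:b_j=0}z_j+\sum_{j:b_j=1}(1-z_j)$ for $b\in B$. We claim that $H_r$ is positive on the relative interior of every face of dimension greater than $rt$. This is clear for $r=0$.

Assume the claim for $r$. Let $F$ be a face of dimension greater than $(r+1)t$, and let $\nu$ be uniform on its vertices. Put $M:=k+3/2$, so that $k+1<M<2^{t+1}$. A distribution $\mu\le M\nu$ has more than $2^{rt}$ points in its support. Its mean therefore lies in the relative interior of a face of dimension greater than $rt$, where $H_r$ is positive. These means form a polytope, so concavity gives a common lower bound $\gamma>0$ for $H_r$ on them.

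In any $k$-decomposition of $\nu$, the terms with $M_i\le M$ have total weight at least $1-(k+1)/M>0$. By Corollary 4.2, $H_{r+1}$ is positive at the center of $F$, and hence on the relative interior of $F$. This proves the claim. It follows that $P^r\ne\operatorname{conv}(S)$ whenever $rt<p$. □

This example has exponentially many constraints. We now construct examples whose size is polynomial in $k$ and $p$, using parity equations on expanders as in Urquhart [31].

There is a constant $c_0\in(0,1]$ such that, for every large even $N$, some cubic graph $G$ on $N$ vertices has at least $c_0|U|$ edges leaving every vertex set $U$ with $|U|\le N/2$ [10]. Fix such a graph, and give its vertices 0–1 labels with an odd sum. For an assignment of 0–1 values to the edges, the *equation at $v$* requires the three values at $v$ to sum to the label of $v$ modulo 2. These equations cannot all hold.

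Put $w:=c_0N/3$, and assume that $w>6$. If $J$ is a set of fewer than $w$ edges, then $G-J$ has a component with more than $N/2$ vertices. Otherwise, some union of components would have between $N/3$ and $2N/3$ vertices, and at least $w$ edges would leave it. We call this component *large*.

An assignment on $J$ is *safe* if $|J|<w$ and it extends to an assignment on all edges that violates exactly one equation, at a vertex of the large component of $G-J$. The following properties are standard; compare [1].

**Lemma 5.2.** *The empty assignment is safe, and so is every restriction of a safe assignment. A safe assignment on $J$ extends to a safe assignment on any $J'\supseteq J$ with $|J'|<w$. It satisfies the equation at every vertex whose three edges lie in $J$.*

*Proof.* Flipping the values along a path changes the status of the equations at its two ends only. Since $G$ is connected, we can thus arrange for exactly one equation to fail. Shrinking $J$ only enlarges the large component, which handles restrictions. For an extension, move the violation along a path in $G-J$ into the large component of $G-J'$. Finally, an isolated vertex of $G-J$ is not in the large component. □

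Let $d$ be the least multiple of 4 with $d\ge18\ln((k+1)N)$. Give each edge $e$ a block $z_e$ of $d$ binary variables, and let the *value* of $e$ be their sum modulo 2. Thus $p=3Nd/2$.

For each vertex $v$, and each 0–1 pattern $u$ on its $3d$ variables that violates the equation at $v$, define
$$h_{v,u}(z):=\sum_{j:u_j=0}z_j+\sum_{j:u_j=1}(1-z_j),$$
where $j$ ranges over those $3d$ variables. Let $P_{k,N}$ be the polytope (4) given by $Q=[0,1]^p$, these functions, and $h_0\equiv1$. It has $N2^{3d-1}+2p+2=(kN)^{O(1)}$ inequalities, with variable coefficients in $\{0,\pm1\}$. The maximum of $y$ is 1 over $P_{k,N}$ and 0 over $S$.

A *branch-and-cut proof* is a binary tree whose root carries the given system. At each node, finitely many $k$-row cuts are added in succession, each derived from the current system. The node then either branches on an unfixed variable $z_j$, or is a leaf whose linear system implies $y\le0$. The *size* of the proof is the number of nodes plus the number of cuts.

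**Theorem 5.3.** *There is an absolute constant $\delta>0$ such that the following hold for all $k\ge1$ and all sufficiently large even $N$.*

*(a) Every branch-and-cut proof for $P_{k,N}$ has size at least $2^{\delta p}$.*

*(b) After $r\le\delta N$ rounds of all $k$-row cuts, the maximum of $y$ is still at least $1/2$.*

For part (a), we combine Lemma 4.1 with a random restriction of the kind used for resolution [8]. Part (b) follows the pattern of the protection arguments in [11].

*Proof of (a).* At each node, the branching decisions restrict $z$ to a face $F$ of the cube, and the system at that node is an enlargement of (4) with $Q=F$. We make a list of subsets of $\{0,1\}^p$, in the following order:

- the zero sets of the original ceilings;
- for each cut $y\le a(z)$, the zero set of $a$ within the face of its node, placed after those of the ceilings from which it is derived;
- the vertex sets of the faces of the nodes, with children before parents.

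Each listed set is empty or a subcube, since an affine function that is nonnegative on a face vanishes on a subface. The last set is $\{0,1\}^p$. The list has the following property.

> (∗) If $C$ is a listed set that is not original, and $\nu$ is a distribution on $C$, then $\nu(C')\ge1/(k+1)$ for some earlier set $C'$.

For a cut, Lemma 4.1 gives $0\ge\sum_i\omega_ia_i(z^i)$. So each $\nu_i$ is supported on the set $C_i$ of its ceiling, whence $1\le M_i\,\nu(C_i)$. Some $M_i$ is at most $k+1$, which proves (∗) in this case.

At a leaf, some ceiling must vanish at the center of the face, since otherwise a positive value of $y$ would be feasible there. That ceiling vanishes on the whole face. At a branching node, one of the two children has probability at least $1/2$. This proves (∗).

Put $s:=d/4$ and $W:=ws/2=c_0p/36$, and note that $2^s\ge k+1$. Suppose that the proof has size less than $(4/3)^W$.

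Divide each block into $2s$ pairs. Independently in each pair, choose one variable at random and fix it to a random value. This defines a subcube $R$ with $2s$ *free* variables in each block. A subcube that fixes a variable in at least $W$ pairs meets $R$ with probability at most $(3/4)^W$. By a union bound, we may choose $R$ so that every non-original listed set that meets $R$ fixes fewer than $W$ free variables.

For a listed set $C$ that meets $R$, let $J(C)$ be the set of edges in whose blocks $C$ fixes at least $s$ free variables. Then $|J(C)|<w/2$. This includes the original sets, for which $|J(C)|=3$. Call $C$ *good* if some point of $C\cap R$ has edge values that form a safe assignment on $J(C)$. The last set in the list is good. We show that every good non-original set is preceded by a good set.

Let $C$ be such a set, with safe assignment $\varphi$. Let $\nu$ be uniform on the points of $C\cap R$ that agree with $\varphi$. By (∗), some earlier set $C'$ has $\nu(C')\ge2^{-s}$.

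If $e\notin J(C)$, then at least $s+1$ free variables of $e$ are independent and uniform under $\nu$. Therefore $C'$ leaves some free variable of $e$ unfixed. By Lemma 5.2, we can extend $\varphi$ safely to $J(C)\cup J(C')$ and then restrict it to $J(C')$. Take a point of $C'\cap\operatorname{supp}\nu$. For each $e\in J(C')\setminus J(C)$, flip an unfixed free variable if this is needed to obtain the assigned value. The resulting point shows that $C'$ is good.

It follows that some original set is good. All points of that set violate the equation at a vertex whose three edges carry a safe assignment. This contradicts Lemma 5.2. □

*Proof of (b).* Put $L:=d/36$ and $\xi_e(z):=\|z_e-\frac12\mathbf 1\|^2$. Note that $\exp(2L)\ge(k+1)N$.

Call $(z,J)$ a *state* if $z\in[0,1]^p$, the blocks of the edges in $J$ are binary with safe values, and $\xi_e(z)\le4L$ for all $e\notin J$. Define
$$\Phi(z,J):=|J|+\frac1L\sum_{e\notin J}\xi_e(z).$$
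We prove by induction that every state satisfies

$$
H_r(z)\ge1-\frac{\Phi(z,J)+2r}{w}. \tag{7}
$$

Taking $z=\frac12\mathbf 1$, $J=\emptyset$ and $r\le w/4$ then gives (b).

If $\xi_e(z)\le4L$, then $\|z_e-\frac12\mathbf 1\|_1\le d/3$. So $z_e$ is at $\ell_1$-distance at least $d/6\ge1$ from every binary vector. This has two consequences. First, together with Lemma 5.2, it shows that $H_0(z)=1$ at every state, which is the base case. Second, $z_e$ is a convex combination of binary vectors of either prescribed parity. Indeed, the convex hull of one parity class consists of the points of the cube at $\ell_1$-distance at least 1 from every vector in the other class [26].

Assume (7) for $r$, and consider a state. We may suppose that $\Phi(z,J)<w$, since $H_{r+1}\ge0$. Let $J':=J\cup\{e:\xi_e(z)>L\}$. Then $|J'|\le\Phi(z,J)<w$, so the safe assignment extends to $J'$. Write each block in $J'\setminus J$ as a convex combination of binary vectors of the assigned parity. This expresses $z$ as a convex combination of points $\tilde z$ such that $(\tilde z,J')$ is a state and $\Phi(\tilde z,J')\le\Phi(z,J)$. By concavity of $H_{r+1}$, it therefore suffices to treat states with $\xi_e(z)\le L$ for all $e\notin J$.

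Let $\nu$ be the product distribution on $\{0,1\}^p$ with mean $z$, and take any $k$-decomposition of it. For $\zeta\in\mathbb R^p$, Jensen's inequality and Hoeffding's lemma give
$$\exp\big(\zeta^\top(z^i-z)\big)\le M_i\,\mathbb E_{b\sim\nu}\exp\big(\zeta^\top(b-z)\big)\le M_i\exp(\|\zeta\|^2/8).$$
Choosing $\zeta=4(z^i-z)$ yields

$$
\|z^i-z\|^2\le\tfrac12\ln M_i. \tag{8}
$$

Each $z^i$ agrees with $z$ on the blocks in $J$, and $\sum_i\omega_iz^i=z$. By (8) and concavity of the logarithm,
$$\sum_i\omega_i\Phi(z^i,J)=\Phi(z,J)+\frac1L\sum_i\omega_i\|z^i-z\|^2\le\Phi(z,J)+\frac{\ln(k+1)}{2L}\le\Phi(z,J)+1 .$$

If $M_i\le\exp(2L)$, then (8) gives $\xi_e(z^i)\le4L$ for $e\notin J$. So $(z^i,J)$ is a state, and (7) holds for it. The remaining indices have total weight at most $(k+1)\exp(-2L)\le1/w$. For these, the right-hand side of (7) exceeds $H_r(z^i)$ by at most 1. Consequently,
$$\sum_i\omega_iH_r(z^i)\ge1-\frac{\Phi(z,J)+1+2r}{w}-\frac1w .$$
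Corollary 4.2 now gives (7) for $r+1$. □

**Corollary 5.4.** *For every fixed positive integer $c$, there is an infinite family of mixed 0–1 programs with $p$ binary variables, one continuous variable apart from slacks, and size polynomial in $p$, with the following properties. With cuts from at most $p^c$ rows, every branch-and-cut proof has size $2^{\Omega(p)}$, and $\Omega(p/\log p)$ rounds are needed to close half of the integrality gap.*

*Proof.* Take $k=N^{c+1}$ in Theorem 5.3. Then $p=\Theta(N\log N)$, so $p^c\le k$ for large $N$. □

Both bounds have the best possible form. Complete enumeration gives a proof of size $O(2^p)$, and by Theorem 5.1, $O(p/\log p)$ rounds of $p^c$-row cuts always suffice.

We end with the limits of these results. For finite termination with $B=\mathbb Z^p$ and $p\ge2$, Theorems 4.4 and 4.5 place the required number of rows between $2^{p-1}$ and $2^p-1$; we do not know its exact value. Theorem 5.3(a) concerns exact optimality and branching on variables, and says nothing about branching on general disjunctions. Finally, the lower bounds refer to the given formulation, enlarged only by valid inequalities and their slacks. The following example shows that this restriction is needed.

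**Example 5.1.** Write a polytope $P$ in terms of convex weights $x_i$ on its vertices $v_i$, and let $z(v_i)$ be the $z$-part of $v_i$. The only rows are $\sum_iz(v_i)x_i=z$ and $\sum_ix_i=1$. In this formulation every valid inequality is a $(p+1)$-row cut, but there is one column for each vertex of $P$. ◇
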